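# A square-root guarantee for the shore formulation of capacitated hypergraph vertex separation

Claude

*Autonomous unpublished manuscript*

**Abstract** We ask what the root bound $\sigma$ of the shore formulation of Bastubbe and Lübbecke reveals about the size $\tau$ of a minimum capacitated vertex separator. For $n$ vertices, capacity $u$, and $k\ge 2n/u-1$ shores, in particular for $k=\infty$, we prove $\sigma\le\tau\le160\sigma^2$. The proof is a polynomial-time rounding algorithm for a given fractional solution. The guarantee is best possible up to the constant: there are bipartite graphs with $\tau>\sigma^2/8$ and arbitrarily large $\tau$. For $k=\infty$ we obtain two more results. Replacing the hyperedges by another clique edge cover can square the root bound, up to constants, and can never do more. The worst ratio $\tau/\sigma$ for large capacity $u$ lies between $u^{1/106}$ and $O((u\log u)^{1/3})$.

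**Keywords** Hypergraph · Vertex separator · Column generation · Integrality gap · Graph connectivity

**Mathematics Subject Classification** 90C27 · 90C10 · 05C40

## 1 Introduction

An instance of the capacitated hypergraph vertex separator problem (CHVS) consists of a hypergraph $\mathcal H=(\mathcal V,\mathcal E)$ on $n$ vertices, a capacity $u\in\mathbb N_{>0}$, and a number $k\in\mathbb N_{>0}\cup\{\infty\}$. A separator is a vertex set whose complement can be partitioned into at most $k$ shores of at most $u$ vertices each, with no hyperedge meeting two shores. We denote the minimum size of a separator by $\tau$.

We assume that every vertex lies in a hyperedge. Two vertices are adjacent in the clique graph $G(\mathcal H)$ if they share a hyperedge. We write $[m]:=\{1,\dots,m\}$ and $x(C):=\sum_{v\in C}x_v$.

**Applications and literature** The CHVS models the permutation of a matrix into bordered block-diagonal form with a smallest border. Exact approaches include the branch-and-cut algorithms of Borndörfer et al. [4] and Furini et al. [10], and the branch-and-price algorithm of Bastubbe and Lübbecke [1]. With $\mathcal R:=\{R\subseteq\mathcal V:|R|\le u\}$, the last of these solves the following relaxation at its root node.

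$$
\begin{aligned}
\max\quad&\sum_{R\in\mathcal R}|R|\lambda_R&&&&\text{(MLP)}\\
\text{s.t.}\quad&\sum_{R:\,R\cap e\ne\emptyset}\lambda_R\le1&&\forall e\in\mathcal E,&&\text{(M.1)}\\
&\sum_{R\in\mathcal R}\lambda_R\le k,&&&&\text{(M.2)}\\
&\lambda\ge0.
\end{aligned}
$$

Subtracting the optimum from $n$ gives the *root bound* $\sigma\le\tau$. Its strength is examined experimentally in [1], where it depends markedly on the hyperedges chosen to represent $G(\mathcal H)$. Ciccarelli et al. [6] prove dominance relations and compare clique families for a related model of the $k$-vertex cut problem. We are not aware of a worst-case analysis of (MLP).

Guarantees are known for two other relaxations when $k=\infty$. Both minimize $y(\mathcal V)$ over $y\ge0$. The first requires $y(C)\ge1$ for every connected set $C$ of $u+1$ vertices, and is within a factor $u+1$ of $\tau$, see [2,16]. The second is Lee's vertex version [16] of the spreading metrics of Even et al. [9]. It requires

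$$\sum_{w\in\mathcal V}\max\{0,1-d_y(v,w)\}\le u\qquad\forall v\in\mathcal V,\tag{S}$$

where $d_y(v,w)$ is the minimum $y$-weight of a $v$–$w$ path, including its ends. Lee rounds it with a loss of $O(\log u)$ when the capacity may be exceeded by a constant factor. For exact capacity, combining his rounding with the deletion of surplus vertices gives $\tau=O(\sqrt{u\log u})\,\sigma$, see Sect. 3.4. All these guarantees involve $u$, and for the two relaxations this is unavoidable.

**Example 1** Let $n\ge12t^2$, $u=n-t$, and $k=\infty$. Join two vertices of an $n$-cycle if their distance is at most $t$. This graph is $2t$-connected, so $\tau=t$. The vector $y\equiv1/(u+1)$ has value less than 2 and is feasible for the first relaxation. It also satisfies (S), because for each $v$ at least $n/3$ vertices $w$ have $d_y(v,w)\ge1/(4t)$.

**Our contribution** We show that (MLP) behaves differently. For $k\ge2n/u-1$ its value alone bounds the optimum, namely $\tau\le160\sigma^2$ (Theorem 1). This range includes $k=\infty$ and the classical case $k=2$, $u\ge2n/3$. Some assumption on $k$ is necessary (Remark 2), and the exponent 2 is optimal (Theorem 2). For $k=\infty$ we then determine, up to constants, how much the hypergraph preprocessing of [1] can gain (Proposition 7). Finally, again for $k=\infty$, we show that the worst ratio $\tau/\sigma$ grows polynomially in $u$ and is $O((u\log u)^{1/3})$ (Theorem 3).

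The rounding rests on a sparsification theorem of Lovász [17] and an orientation theorem of Király and Lau [15]. The first handles vertices of low connectivity and the second those of high connectivity. The square arises from balancing the two.

## 2 Rounding algorithm

### 2.1 Fractional separators

Fix a feasible solution $\lambda$ of (MLP). A *column* is a set $R$ with $\lambda_R>0$. A vertex set is *covered* if it is contained in a column. We write $\lambda[\,\cdot\,]$ for the sum of $\lambda_R$ over all $R$ that satisfy the condition in brackets.

The *weight* of a vertex is $x_v:=1-\lambda[v\in R]\ge0$. Thus $x(\mathcal V)=n-\sum_R|R|\lambda_R$, which equals $\sigma$ if $\lambda$ is optimal. By (M.1),

$$\lambda[w\in R,\ v\notin R]\le x_v\qquad\text{for adjacent }v,w.\tag{1}$$

Until the end of Sect. 2.4, let $G=(V,E)$ be a connected induced subgraph of $G(\mathcal H)$ such that $V$ is not covered, and let $\Lambda:=x(V)$.

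**Proposition 1** *We have $\Lambda\ge1$.*

*Proof* Root a spanning tree of $G$ at a vertex $r$. Every column containing $r$ misses a vertex of $V$, so it misses some vertex while containing its parent. Summing (1) over the tree gives $1-x_r=\lambda[r\in R]\le x(V\setminus\{r\})$. □

### 2.2 Distant vertices

If two vertices rarely share a column, a standard level cut, as in [9,16], makes progress.

**Proposition 2** *Suppose $\lambda[a,b\in R]<3/4$ for some $a,b\in V$, possibly equal. Then one can find in polynomial time a set $S$ with $|S|\le12\Lambda$ such that every component of $G-S$ has weight at most $\Lambda-1/12$.*

*Proof* Put $f(v):=1-\lambda[a,v\in R]$. Then $f(a)=x_a$ and $f(b)>1/4$, and (1) gives

$$f(v)\le f(w)+x_v\qquad\text{for adjacent }v,w.\tag{2}$$

Let $S_\theta:=\{v:f(v)-x_v\le\theta<f(v)\}$. A vertex $v$ belongs to $S_\theta$ for an interval of values $\theta$ of length $x_v$. Hence some $\theta\in[1/12,1/6]$ has $|S_\theta|\le12\Lambda$, and it can be found by scanning the interval ends. Set $S:=S_\theta$, $X:=\{v:f(v)\le\theta\}$, and $Y:=V\setminus(X\cup S)$. By (2), no edge joins $X$ and $Y$.

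Take an $a$–$b$ path. Its initial segment, up to and including the first vertex with $f>\theta$, avoids $Y$. By (2) this segment has weight more than $\theta\ge1/12$. Now consider the segment after the last vertex in $X$, or the whole path if there is no such vertex. It avoids $X$ and has weight at least $f(b)-\theta>1/12$. Thus $x(X)$ and $x(Y)$ are both at most $\Lambda-1/12$. □

### 2.3 Highly connected vertices

An orientation of a hypergraph designates one node of each hyperedge as its tail. A directed path must enter each of its hyperedges at the tail. We use the following result, see also [3, Theorem 1.4], where directions are reversed.

**Theorem A** (Király and Lau [15]) *Let $T$ be a set of nodes of a hypergraph, any two of which are joined by $2q$ hyperedge-disjoint paths, and let $r\in T$. There is an orientation with $q$ hyperedge-disjoint directed paths from $r$ to each other node of $T$.*

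**Proposition 3** *Let $q\in\mathbb N_{>0}$ and $r\in T\subseteq V$. If any two vertices of $T$ are joined by $2q$ internally disjoint paths in $G$, then*

$$\lambda[r\in R,\ T\not\subseteq R]\le\frac{\Lambda}{q}+x(T\setminus\{r\}).$$

*Proof* We may assume $|T|\ge2$. Build an auxiliary hypergraph with node set $T\cup E$. For $v\in V\setminus T$, take the set $\delta(v)$ of edges at $v$ as a hyperedge. For $v\in T$ and $e\in\delta(v)$, take the hyperedge $\{v,e\}$. Each node $e\in E$ lies in exactly two hyperedges, one for each of its ends.

Internally disjoint paths between two vertices of $T$ give hyperedge-disjoint paths, so Theorem A applies. Translating back, we obtain $q$ edge-disjoint paths in $G$ from $r$ to each other vertex of $T$. All of these paths can enter a vertex $v\notin T$ only along the edge that is the tail of $\delta(v)$.

Let $D$ be the set of arcs used by the paths. Then $r$ has indegree 0, every $v\notin T$ has indegree at most 1, and

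$$\text{at least $q$ arcs enter every $Y\subseteq V\setminus\{r\}$ that meets $T$.}\tag{3}$$

Delete arcs until $D$ is minimal with property (3). Call a set $Y$ as in (3) *tight* if exactly $q$ arcs enter it. Fix $v\in T\setminus\{r\}$. By minimality, every arc with head $v$ enters a tight set containing $v$. The number of entering arcs is submodular, so by (3) the intersection of all tight sets containing $v$ is tight. Every arc with head $v$ enters this intersection. Hence $v$ has indegree at most $q$.

If $r\in R$ and $T\not\subseteq R$, then (3) applies to $V\setminus R$. Together with (1) this yields

$$q\,\lambda[r\in R,\ T\not\subseteq R]\le\sum_{(w,v)\in D}\lambda[w\in R,\ v\notin R]\le x(V\setminus T)+q\,x(T\setminus\{r\}).\qquad\square$$

### 2.4 Halving the weight

In this subsection we assume that Proposition 2 does not apply, that is,

$$\lambda[a,b\in R]\ge3/4\qquad\forall a,b\in V.\tag{4}$$

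Set $q:=\lceil8\Lambda\rceil$ and $K:=\lfloor80\Lambda^2\rfloor$. Proposition 1 gives $q\le9\Lambda$ and $K\ge79\Lambda^2$.

For a digraph $D$, let $\kappa_D(s,v)$ be the maximum number of internally disjoint directed $s$–$v$ paths. We use the vertex form of a theorem of Lovász, as stated in [13, Theorem 1.1].

**Theorem B** (Lovász [17]) *Every finite digraph $D$ with a root $s$ has a spanning subdigraph $D'$ in which each vertex $v\ne s$ has indegree $\kappa_{D'}(s,v)=\kappa_D(s,v)$.*

**Definition 1** Let $Z\subseteq V$. A *fan* at $v$ is a family of paths from $Z$ to $v$, any two of which share only $v$. Single-vertex paths are allowed. We let $Q(Z)$ be the set of vertices that have a fan of $4q$ paths.

**Proposition 4** *Assume (4), and let $Z\subseteq V$ with $|Z|=K$. Then at least one of the following holds.*

*(a) For some column $R$, the graph $G$ does not contain $K$ disjoint paths from $Z$ to $V\setminus R$.*

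*(b) Two vertices of $Q(Z)$ are not joined by $2q$ internally disjoint paths in $G$.*

*Proof* Suppose that neither holds, and write $Q:=Q(Z)$. Form a digraph $D$ by directing every edge of $G$ both ways. Add a source $s$ with arcs to all of $Z$, and for each column $R$ add a sink $t_R$ with arcs from all of $V\setminus R$. Let $D'$ be given by Theorem B. For $v\in V$, the number $\kappa_D(s,v)$ is the size of a largest fan at $v$. So every vertex of $V\setminus Q$ has indegree less than $4q$ in $D'$.

Fix a column $R$. Since (a) fails, $D'$ contains $K$ internally disjoint $s$–$t_R$ paths. Each vertex of $Z$ is the successor of $s$ on exactly one of them. If this vertex is in $R$, the path later enters $V\setminus R$ along an arc from $R$. Choose one such arc on each of these $|Z\cap R|$ paths. The chosen arcs have distinct heads, so

$$|Z\cap R|\le\min\{K,|Q\setminus R|\}+c_R,\tag{5}$$

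where $c_R$ counts the arcs of $D'$ from $V\cap R$ to $V\setminus(R\cup Q)$.

Choose $r\in Q$, or any $r\in V$ if $Q$ is empty. We multiply (5) by $\lambda_R$ and sum over the columns containing $r$. From (4) and (1), respectively,

$$\sum_{R\ni r}\lambda_R|Z\cap R|\ge\frac{3K}4,\qquad\sum_{R\ni r}\lambda_Rc_R\le4q\Lambda\le36\Lambda^2.\tag{6}$$

For the remaining term we sample terminals, a device that Chuzhoy and Khanna [5] used in network design. Let $T$ contain $r$ and, independently with probability $1/K$, each other vertex of $Q$. Since (b) fails, Proposition 3 applies to every outcome $T$.

The function $m\mapsto1-(1-1/K)^m$ is increasing and concave, vanishes at 0, and is at least $1/2$ at $m=K$. Hence, for $R\ni r$,

$$\Pr[T\not\subseteq R]=1-(1-1/K)^{|Q\setminus R|}\ge\frac{\min\{K,|Q\setminus R|\}}{2K}.$$

Taking expectations in Proposition 3 gives

$$\sum_{R\ni r}\lambda_R\min\{K,|Q\setminus R|\}\le2K\Big(\frac\Lambda q+\frac\Lambda K\Big)\le\frac K4+2\Lambda.\tag{7}$$

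Now (5)–(7) imply $K/2\le36\Lambda^2+2\Lambda\le38\Lambda^2$. This contradicts $K\ge79\Lambda^2$. □

Call a component of $G-S$ *critical* if it is not covered and has weight more than $\Lambda/2$. There is at most one. We shrink it repeatedly, in the manner familiar from the study of treewidth, see e.g. [7].

**Proposition 5** *Assume (4). One can find in polynomial time a set $S$ with $|S|\le80\Lambda^2$ such that $G-S$ has no critical component.*

*Proof* Start with $S=\emptyset$. Suppose that $|S|<K$ and that $G-S$ has a critical component $B$. Obtain $Z$ by adding $\min\{K-|S|,|B|\}$ vertices of $B$ to $S$. If $G-Z$ has no critical component, return $Z$. Otherwise its critical component $B_Z$ is a proper subset of $B$, and $|Z|=K$.

We use Proposition 4 to construct a set $S'$ with $|S'|<K$ such that no critical component of $G-S'$ meets $Z$.

In case (a), Menger's theorem gives a set $S'$ with $|S'|<K$ that meets all paths from $Z$ to $V\setminus R$. Every component of $G-S'$ that meets $Z$ lies in $R$ and is therefore covered.

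In case (b), let $v,w$ be the two vertices. By Menger's theorem, some $F\subseteq V\setminus\{v,w\}$ separates them once the edge $vw$, if present, is removed. Here $|F|\le2q-1$, and $|F|\le2q-2$ if $vw\in E$. One of the two resulting components containing $v$ and $w$ has weight at most $\Lambda/2$. Say it is the component $C$ of $v$. Add $w$ to $F$ if $vw\in E$. Now $C$ is a component of $G-F$, and $|F|\le2q-1$.

At least $4q-|F|>|F|$ paths of a fan at $v$ avoid $F$. They start at distinct vertices of $Z\cap C$. Hence $S':=F\cup(Z\setminus C)$ has fewer than $K$ vertices. Every component of $G-S'$ that meets $Z$ lies in $C$, so it is not critical.

If $G-S'$ has no critical component, return $S'$. Otherwise that component is connected in $G-Z$ and has weight more than $\Lambda/2$, so it lies in $B_Z\subsetneq B$. Repeat with $S'$ in place of $S$. There are at most $|V|$ rounds. In each of them, $Q(Z)$ and $S'$ are found by polynomially many maximum flow computations. □

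### 2.5 The guarantee

Algorithm 1 combines the two kinds of cuts.

> **Algorithm 1** $\mathrm{Round}(G')$
>
> **input:** Induced subgraph $G'$ of $G(\mathcal H)$, list of the columns and their values
>
> **output:** Set $S^*$ such that all components of $G'-S^*$ are covered
>
> 1. $S^*\leftarrow\emptyset$
> 2. **for** each component $G$ of $G'$ that is not covered **do**
>    - **if** $G$ violates (4), obtain $S$ from Proposition 2
>    - **else** obtain $S$ from Proposition 5
>    - $S^*\leftarrow S^*\cup S\cup\mathrm{Round}(G-S)$
> 3. **return** $S^*$

**Theorem 1** *Let $\lambda$ be feasible for (MLP), and let $G'$ be an induced subgraph of $G(\mathcal H)$ with vertex set $V'$. Algorithm 1 runs in time polynomial in its input and deletes at most $160\,x(V')^2$ vertices, leaving only covered components. In particular, every CHVS instance with $k\ge2n/u-1$ satisfies*

$$\sigma\le\tau\le160\,\sigma^2.$$

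*Proof* Every set $S$ found in step 2 is nonempty, because $G$ is connected, is not covered, and has weight $\Lambda>0$. So at most $n$ cuts are computed, and the running time is polynomial. On termination all components are covered.

We prove the size bound by induction on $|V'|$. A sum of squares of nonnegative numbers is at most the square of their sum, so it suffices to treat one uncovered component $G$ of weight $\Lambda$. Let $\Lambda_1,\Lambda_2,\dots$ be the weights of the uncovered components of $G-S$. By induction, the number of vertices deleted from $G$ is at most

$$|S|+160\sum_i\Lambda_i^2\le|S|+160\,\Lambda\max_i\Lambda_i.$$

For Proposition 2 this is at most $12\Lambda+160\Lambda(\Lambda-1/12)\le160\Lambda^2$. For Proposition 5 it is at most $80\Lambda^2+80\Lambda^2$.

Now take an optimal $\lambda$ and $G'=G(\mathcal H)$. The remaining components have at most $u$ vertices each. Regard them as shores, and merge two shores as long as their union respects the capacity. If $h\ge2$ shores remain, any two of them together have more than $u$ vertices. Thus $h<2n/u\le k+1$, and so $h\le k$. □

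**Remark 1** Algorithm 1 never refers to $u$. For $k=\infty$, the bound $\tau\le160\sigma^2$ therefore holds with $\mathcal R$ replaced by any family closed under taking subsets. Examples are shores with several knapsack constraints or with forbidden pairs of vertices.

**Remark 2** For unrestricted $k$, no function of $\sigma$ bounds $\tau$. There are Bin Packing instances, with integer sizes $s_i$ and capacity $c$, that can be packed fractionally into some number $k$ of bins using subsets of items as patterns, but not integrally [14]. Take disjoint hyperedges of sizes $Ms_i$ and let $u=Mc$. Then $\sigma=0$. If a separator had fewer than $M$ vertices, the items in each shore would have total size less than $c+1$, which would give a packing into $k$ bins. So $\tau\ge M$. The case $M=1$ also confirms Conjecture 1 of [1].

## 3 Worst-case results

We first describe a family of instances. We use it to show that Theorem 1 is tight, then to compare hypergraph representations, and finally to study the dependence on the capacity.

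### 3.1 Instances

Our instances force a choice of many sets with a small union. This layout is familiar from the hardness reductions in [8,16]. Here we exploit that (MLP) pays little for sets that are only almost contained in a small set.

**Definition 2** Let $0\le\varepsilon\le1$. A *$(t,\varepsilon,\nu)$-system* consists of a set $I$ of items, a disjoint set $W$, nonempty sets $N(v)\subseteq W$ for $v\in I$, and a random pair $(A,J)$ with $A\subseteq I$, $|A|=t$, and $J\subseteq W$. We require the following.

(i) Every $S\subseteq W$ with $|S|<t/2$ contains $N(v)$ for at most $t/2$ items $v$.

(ii) $\mathbb E|J|\le\nu$.

(iii) $\Pr[v\in A,\ w\notin J]\le\varepsilon\Pr[v\in A]$ for all $v\in I$ and $w\in N(v)$.

Given a system, add a set $U$ of at least $2t$ new vertices. Join all of $U$ to all of $W$, and join each item $v$ to $N(v)$. This is the *bipartite instance* of the system. The *split instance* arises by also making $U\cup W$ a clique. In both cases the hyperedges are the edges of the graph, and $u:=n-t$. Since $n\ge3t$, we have $u\ge2n/3$, so Theorem 1 applies for every $k\ge2$.

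**Proposition 6** *For $k\ge2$, both instances satisfy $\tau\ge t/2$ and $\sigma\le\nu+\varepsilon t$.*

*Proof* Since $|I|\ge t$, property (i) implies $|W|\ge t/2$. Delete a set $S$ of fewer than $t/2$ vertices. Both $U\setminus S$ and $W\setminus S$ are nonempty, so they lie in one component. By (i), this component misses at most $t/2$ of the undeleted items. It therefore has more than $n-t$ vertices, which shows $\tau\ge t/2$.

For each outcome $(A,J)$, of probability $p$ say, add $p$ to $\lambda_{\mathcal V\setminus(A\cup J)}$ and add $(1-\varepsilon)p$ to $\lambda_A$. Both sets have at most $u$ vertices, and the values sum to at most 2.

An edge inside $U\cup W$ meets only sets of the first kind, so it satisfies (M.1). For an edge $vw$ with $v\in I$, the left-hand side of (M.1) is

$$1-\Pr[v\in A,\ w\in J]+(1-\varepsilon)\Pr[v\in A],$$

which is at most 1 by (iii). The objective value is $n-\mathbb E|J|-\varepsilon t$. □

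### 3.2 Tightness of the guarantee

**Theorem 2** *For every integer $\alpha\ge2$ there are a bipartite graph and a capacity $u\ge2n/3$ such that $\sigma<2\alpha$ and $\tau\ge\alpha^2/2$ for all $k\ge2$. In particular, $\tau>\sigma^2/8$.*

*Proof* Let $t:=\alpha^2$ and $W:=[M]$, where $M$ tends to infinity and $\alpha$ is fixed. Make each $\alpha$-subset $v$ of $W$ an item independently with probability $p:=M^{-1+1/(t+2)}$, and set $N(v):=v$.

For $s\le t$, the probability that some $s$-subset of $W$ contains $s+1$ items is

$$O(M^sp^{s+1})=O(M^{-1/(t+2)}).$$

The number of items containing a fixed $(\alpha-1)$-subset is binomial with mean $\Theta(M^{1/(t+2)})$. By the Chernoff bound, it is less than $t$ with probability $\exp(-\Omega(M^{1/(t+2)}))$. A union bound shows that for large $M$ we can fix $I$ so that (i) holds and every $(\alpha-1)$-subset $J_0$ lies in some number $\deg(J_0)\ge t$ of items.

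Choose $J$ among the $(\alpha-1)$-subsets with $\Pr[J=J_0]=\deg(J_0)/(\alpha|I|)$. Then let $A$ be a uniformly random set of $t$ items containing $J$. For every item $v$ and every $w\in v$,

$$\Pr[v\in A,\ J=v\setminus\{w\}]=\frac{t}{\alpha|I|}.$$

Thus, given $v\in A$, the unique element of $v\setminus J$ is uniform on $v$. We have an $(\alpha^2,1/\alpha,\alpha-1)$-system, and Proposition 6 completes the proof. □

These graphs have no triangles, so no choice of clique edge cover improves their root bound.

### 3.3 Strength of formulations

Phase 2 of the preprocessing in [1] replaces the hyperedges by a small clique edge cover of $G(\mathcal H)$. This preserves $\tau$ but may change $\sigma$. We can now say by how much.

**Proposition 7** *Let $k=\infty$. Hypergraphs $\mathcal H,\mathcal H'$ with the same clique graph and capacity satisfy $\sigma(\mathcal H')\le160\,\sigma(\mathcal H)^2$. Conversely, for every integer $\alpha\ge2$ there are a graph $\mathcal H$, a capacity, and a minimum clique edge cover $\mathcal H'$ of $\mathcal H$ such that*

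$$\sigma(\mathcal H)<2\alpha\qquad\text{and}\qquad\sigma(\mathcal H')=\tau\ge\alpha^2/2.$$

*Proof* The first claim follows from $\sigma(\mathcal H')\le\tau$ and Theorem 1.

For the second, let $\mathcal H$ be the split instance of the system in Theorem 2. Proposition 6 gives the bounds on $\sigma(\mathcal H)$ and $\tau$. Let $\mathcal H'$ have the hyperedges $U\cup W$ and $N[v]:=N(v)\cup\{v\}$ for $v\in I$. No clique contains two items, or an item and a vertex of $U$. Hence this cover is minimum.

Let $\lambda$ be feasible for $\mathcal H'$. The columns that meet $U\cup W$ have total value at most 1. Read their values as the distribution of a random set $R$, which is empty with the remaining probability. All other columns consist of items. By (M.1) for $N[v]$, those of them that contain $v$ have total value at most $\Pr[R\cap N[v]=\emptyset]$. The objective value is therefore at most

$$\mathbb E\big[\,|R|+|\{v\in I:R\cap N[v]=\emptyset\}|\,\big].$$

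For each outcome, $R$ and the counted items, taken as singletons, are the shores of a feasible solution. So the expectation is at most $n-\tau$, and $\sigma(\mathcal H')\ge\tau$. □

### 3.4 Dependence on the capacity

The instances of Theorem 2 are very large compared with their gap. This leaves room for a polylogarithmic ratio $\tau/\sigma$, as Lee's rounding might suggest. We rule this out. Let $g(u)$ be the supremum of $\tau/\sigma$ over all instances with capacity $u$, $k=\infty$, and $\tau>0$.

**Theorem 3** *There is a constant $c_0$ such that $u^{1/106}\le g(u)\le c_0(u\log u)^{1/3}$ for all sufficiently large $u$.*

*Proof of the upper bound* Lee [16, Sect. 3.2] proves the following. If $u\ge2$, $y\ge0$ satisfies (S), and $0<\eta\le1/4$, then deleting $O(\eta^{-1}\log u)\,y(\mathcal V)$ vertices leaves components of at most $u/(1-2\eta)\le(1+4\eta)u$ vertices.

The weights $x$ of an optimal $\lambda$ satisfy (S). Indeed, applying (1) along a path gives $\lambda[v,w\in R]\ge1-d_x(v,w)$, and

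$$\sum_w\lambda[v,w\in R]=\sum_{R\ni v}|R|\lambda_R\le u.$$

Apply Lee's result to $x$. Treat each remaining component $C$ either by deleting its surplus vertices or by Algorithm 1, whichever is cheaper. This costs at most

$$\min\{4\eta u,\ 160\,x(C)^2\}\le\sqrt{640\,\eta u}\;x(C).$$

Thus $\tau=O(\eta^{-1}\log u+\sqrt{\eta u})\,\sigma$. Choose $\eta=\frac14(\ln^2u/u)^{1/3}$. □

Without Algorithm 1, Proposition 1 bounds the cost for $C$ by $4\eta u\,x(C)$. This gives the ratio $O(\sqrt{u\log u})$ mentioned in Sect. 1.

*Proof of the lower bound* Let $d$ be a large multiple of 4 and $W:=\{0,1\}^d$. Write $B(y,r)$ for the Hamming ball of radius $r$ around $y$, and $b(r)$ for its size. We use two classical facts.

- Harper's theorem [11]: if $Y\subseteq W$ and $|Y|\ge b(r)$, then at least $b(r+s)$ points are within distance $s$ of $Y$.
- Hoeffding's inequality [12]: in $m$ draws from a 0/1 population, with or without replacement, the sum falls short of its mean by at least $a$ with probability at most $e^{-2a^2/m}$.

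Put $c:=\lfloor2b(d/2-1)/b(d/4)\rfloor$ and $t:=c\,b(d/4)$. Then $2^{d-2}\le t\le2b(d/2-1)$. Let $I:=W\times[c]$, and give each item $(y,\ell)$ the neighborhood $B(y,d/4)$. For a uniformly random $z\in W$, set

$$A:=B(z,d/4)\times[c],\qquad J:=B(z,7d/16).$$

We claim that this is a $(t,\varepsilon,2^d\varepsilon)$-system with $\varepsilon:=e^{-d/128}$.

For (i), let $S\subseteq W$ with $|S|<t/2\le b(d/2-1)$. By Harper's theorem, fewer than $b(d/4-1)$ points $y$ have $B(y,d/4)\subseteq S$. Since $\binom d{i-1}\le\frac13\binom di$ for $i\le d/4$, we have $b(d/4-1)\le b(d/4)/3$. So at most $t/3$ items have their neighborhood in $S$.

For (ii), Hoeffding's inequality with $m=d$ and $a=d/16$ gives $|J|\le2^d\varepsilon$.

For (iii), fix $y,w\in W$ at distance $j\le d/4$. Condition on $z$ having distance exactly $i\le d/4$ from $y$. If $i=0$, then $w\in J$. Otherwise, let $O$ count the coordinates in which both $z$ and $w$ differ from $y$. It is hypergeometric with $i$ draws and mean $ij/d$. The distance from $z$ to $w$ is $i+j-2O$, with mean $i+j-2ij/d\le3d/8$. Hence $w\notin J$ requires $O$ to fall short of its mean by at least $d/32$. This has probability at most $\exp(-2(d/32)^2/i)\le\varepsilon$, which proves the claim.

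Proposition 6 now gives $\tau\ge t/2$ and $\sigma\le(2^d+t)\varepsilon\le5t\varepsilon$. Therefore

$$\tau/\sigma\ge e^{d/128}/10.$$

By enlarging $U$, we can realize every capacity that is at least $u_d:=(c+1)2^d+t$. From $b(d/4)\ge\binom d{d/4}\ge4^d3^{-3d/4}/(d+1)$ we get $u_d=O(d\,3^{3d/4})$. Given a large $u$, choose the largest multiple $d$ of 4 with $u_d\le u$. Then $u<u_{d+4}=O(d\,3^{3d/4})$. Since $128\cdot\frac34\ln3<106$, the ratio is at least $u^{1/106}$ for large $u$. □

## 4 Conclusion

We have determined, up to a constant factor, what the root bound of the shore formulation certifies when $k\ge2n/u-1$. It is always at least of order $\sqrt\tau$, and it can be that small. The connected-set and spreading metric relaxations admit no guarantee in terms of $\tau$ alone. For $k=\infty$, the same quadratic law describes the largest possible benefit of choosing a different clique edge cover.

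Algorithm 1 needs only a feasible solution of the restricted master problem, so it can be applied at any stage of column generation. It does not by itself give a polynomial-time approximation algorithm for the CHVS, since the pricing problem of (MLP) is $\mathcal{NP}$-hard [1]. We have not optimized the constants. The best constant in Theorem 1 lies between $1/8$ and $160$, and the precise growth of $g(u)$ remains open.
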